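# Support Bases for Clustered Scores: Fast Attention Beyond Bounded Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens in dimension $O(\log n)$ can be approximated in almost linear time when all scores lie in one interval of length $o(\log n)$ (Alman and Song, 2023). The support bases of Aliakbarpour, Braverman, Yin and Zhang (2025) admit large query and key entries, but they pay either linear time for each affected token or an exponential factor in the error.

We ask whether a support basis can be built from the scores instead of the entries, and show that the size of the scores then stops mattering. Suppose that, apart from $m$ exceptions in total, the scores of each query lie in $o(\sqrt{\log n}/(\log\log n)^2)$ intervals of total length $o(\log n)$. The intervals may be arbitrarily far apart and may differ between queries, and neither they nor the exceptions are known. We compute attention to inverse-polynomial error in time $(n+m)n^{o(1)}$. Under the Orthogonal Vectors Hypothesis, the total length and the dependence on $m$ are optimal.

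The proof is a noise-tolerant, algorithmic version of the square-root bound for the log-rank problem. It also shows that a real matrix of rank $d$ with at most $w$ distinct entries per row has a submatrix of density $2^{-O(w\sqrt d\log d)}$ with constant rows. Singer and Sudan (2022) had only $2^{-O(d)}$, already for $w=3$.

## 1 Introduction

Softmax attention compares every query with every key, and its quadratic cost limits the context length of Transformers. The polynomial method avoids this cost by replacing the exponential with a polynomial of low degree. It needs scores of small magnitude, which excludes sharply selective attention.

Support-basis decomposition [ABYZ25] offers a way around this restriction. It splits the score matrix into pieces with disjoint supports and treats each piece separately. This paper studies how much more the idea can do when the pieces are chosen freely.

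**Organization.** Section 1.1 states the problem and our question. Section 1.2 gives the answer.

### 1.1 Problem Setup and Prior Approaches

**Definition 1.1 (Approximate attention).** Given $Q,K,V\in\mathbb R^{n\times d}$, let $S=QK^\top/d$ be the *score matrix*. Let $A=\exp(S)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. The task is to output $P$ with
$$\|P-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty .$$

We work in the *standard regime*: $d=O(\log n)$, $\epsilon=1/\mathrm{poly}(n)$, and all entries are multiples of $2^{-b}$ of magnitude at most $2^b$, where $b=\mathrm{polylog}\,n$. A change of temperature, including the usual $1/\sqrt d$ scaling, can be absorbed into $Q$.

A *support basis* of $S$ is a family of matrices with disjoint supports that sum to $S$. Three approaches are known.

- **No decomposition [AS23].** Entries of size $o(\sqrt{\log n})$ give time $n^{1+o(1)}$.
- **One threshold [ABYZ25].** Rows and columns of $S$ touched by a large entry of $Q$ or $K$ are computed exactly. With $n^\alpha$ large entries, the time is $O(n^{1+\alpha}d)$.
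- **Several thresholds [ABYZ25].** Tokens are bucketed by their largest entry. The error bound contains a factor $\exp(3B^2)$, where $B$ is the largest entry overall.

All three measure magnitude. Magnitude can be large even when the scores take very few essentially different values. For example, let the keys lie in $\{\pm1\}^d$, and let each query be a vector in $[-1,1]^d$ plus a huge multiple of an $s$-sparse sign vector. Every query then has large entries, yet its scores lie in $s+1$ intervals of length $2$.

**Definition 1.2 (Clustered scores).** A set of reals is *$(w,\Lambda)$-clustered* if it lies in at most $w$ closed intervals, called *windows*, of total length at most $\Lambda$. A matrix is *$(w,\Lambda,m)$-clustered* if, after at most $m$ *exceptional* entries are deleted, every row is $(w,\Lambda)$-clustered.

This condition depends only on the histogram of each row. It involves no choice of coordinates and no independence. We ask:

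> *Is attention fast whenever the scores of each query occupy a small part of the real line, however far apart they are?*

### 1.2 Our Results

**Contribution 1: Fast attention without a bound on the scores.**

**Theorem 1.3 (Informal version of Theorem D.1).** *Let $w=o(\sqrt{\log n}/(\log\log n)^2)$ and $\Lambda=o(\log n)$. If $S$ is $(w,\Lambda,m)$-clustered, attention can be approximated to error $1/\mathrm{poly}(n)$ in time $(n+m)n^{o(1)}$ with high probability. The algorithm is given neither the windows nor the exceptions.*

The case $w=1$, $m=0$ contains the upper bound of [AS23]. The case $w=1$, $m=O(n^{1+\alpha})$ contains the single-threshold bound of [ABYZ25], up to a factor $n^{o(1)}$. We pay only for the scores that are actually exceptional, and not for their entire rows and columns.

**Contribution 2: A support basis with no loss of accuracy.** Call a block of $S$ *flat* if its entries become $o(\log n)$ after a constant is subtracted from each row and from each column.

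**Theorem 1.4 (Informal version of Theorem C.3).** *Under the same hypothesis, $S$ can be partitioned in time $n^{1+o(1)}$ into $n^{o(1)}$ combinatorial rectangles. All of them are flat, except for some of total area $mn^{o(1)}$.*

**Contribution 3: Large rectangles in listable matrices.** Singer and Sudan [SS22] studied matrices with few distinct entries in each row. They showed that a quasi-polynomial rectangle bound for such matrices is equivalent to the log-rank conjecture. They also noted that, for three entries per row, nothing better than the generic density $2^{-O(d)}$ was known.

**Theorem 1.5 (Restated as Corollary B.4).** *A real matrix of rank $d\ge2$ with at most $w$ distinct entries in each row has a submatrix with constant rows that contains a $2^{-O(w\sqrt d\log d)}$ fraction of the rows and of the columns.*

**Contribution 4: Limits.** Under the Orthogonal Vectors Hypothesis, the bound on $\Lambda$ and the dependence on $m$ are optimal, and $O(\log n)$ windows of length zero are already hard (Proposition E.1). We do not settle the range of $w$ between roughly $\sqrt{\log n}$ and $\log n$.

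Our results are asymptotic. We make no claim about practical speed or about the scores of trained models.

**Notation.** Write $q_i=Q_{i,*}/d$ and $k_j=K_{j,*}$, so that $S_{ij}=\langle q_i,k_j\rangle$. Put $r=d+1$ and $y_j=(k_j,1)\in\mathbb R^r$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|_\infty$ for the largest absolute entry, and $\operatorname{avg}$ for a uniform average. Logarithms written $\log$ are base $2$. For nonempty $J\subseteq[n]$, the *oscillation* of $q$ on $J$ is the seminorm
$$\|q\|_J=\max_{j,j'\in J}\langle q,k_j-k_{j'}\rangle .$$

**Roadmap.** Section 2 reviews related work, and Section 3 outlines the argument. The appendices contain the full proofs.

## 2 Related Work

**Polynomial methods and large entries.** The algorithm of [AS23] rests on the degree bounds of [AA22]. WildCat [SM26] reaches smaller error in almost linear time, again under bounds on the inputs. Arbitrary temperature is handled in *fixed* dimension by [GHS+25] and [HC26], with near-linear time for $d\le3$ in the latter. In dimension $\Theta(\log n)$, even weak approximation is conditionally hard in general [HAP+26].

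**Sparse plus low-rank attention.** Scatterbrain [CDW+21], KDEformer [ZHDK23] and HyperAttention [HJK+24] treat heavy entries separately and locate them by hashing. Their guarantees are in other error measures or depend on further parameters of the data. LevAttention [KBKW24] finds the heavy keys for polynomial-type kernels. We know of no earlier almost-linear algorithm for several far-apart windows in logarithmic dimension.

**Rectangles in low-rank matrices.** Nisan and Wigderson [NW95] turn large monochromatic rectangles into partitions. Lovett [Lov16] found rectangles of density $2^{-O(\sqrt d\log d)}$ in Boolean matrices of rank $d$. Rothvoss [Rot14] gave a proof by random hyperplanes, and Sudakov and Tomon [ST24] removed the logarithm. For entries in $\{0,\dots,t\}$, density $2^{-O(t\sqrt d)}$ is proved in [HMST24].

These results need exact, well-separated values. We take the recursion from [NW95] and the hyperplane cuts from [Rot14], and we use Forster's radial isotropic position [For02]. The new ingredients are the two sweeps in Appendix B and the use of packing numbers in place of rank in Appendix C.

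## 3 Technique Overview

Section 3.1 explains why a decomposition is needed. Sections 3.2 and 3.3 construct it.

### 3.1 Limitations of a Single Polynomial

If a row takes exactly $w$ known values, a polynomial of degree $w-1$ interpolates the exponential on it. This does not survive noise. On $O(\log\log n)$ known windows of unit length, error $1/n$ can require degree $\Omega(\log n)$ (Proposition E.2). For $d=\Theta(\log n)$, that means $n^{\Omega(1)}$ monomials.

### 3.2 One Large Rectangle

**Divide: Sweep through the windows.** Fix a query and put the keys in radial isotropic position. At least an $\Omega(1/d)$ fraction of them then have margin $\Omega(1/\sqrt d)$ with respect to the top of the lowest window, whatever the gaps between windows are.

If many of these keys lie in that window, we obtain an ellipsoid that holds many keys and is narrow in the direction of the query. Otherwise, $O(\sqrt d\log d)$ random hyperplane cuts almost empty the window, and we move to the next one. A second sweep, which follows the median score, removes a factor of about $\sqrt d$ from the width.

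Neither sweep looks at the query. Each query succeeds with probability $n^{-o(1)}$, so a single ellipsoid serves an $n^{-o(1)}$ fraction of all queries.

### 3.3 From One Rectangle to a Support Basis

**Divide: Halve the packing entropy.** In [NW95], one of the two strips through a monochromatic rectangle has about half the rank. Our rectangles are only approximately constant along rows, so the rank need not drop at all. We show that the logarithm of a packing number halves instead. The algorithm never computes this number; it tries both strips.

**Algorithm 1.** $\mathrm{Split}(I,J,\ell)$, with scales $t_\ell$ fixed in Appendix C.2.

1. If $\ell=0$, group the rows greedily into flat blocks and return them. Fail if too many groups are needed.
2. Otherwise, repeat while $I$ and $J$ are both nonempty:
   - Search for large $I'\subseteq I$ and $J'\subseteq J$ with $\|q_i\|_{J'}\le t_\ell$ for all $i\in I'$.
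   - If none is found, keep $I\times J$ as an *exact block* and leave the loop.
   - If $\mathrm{Split}(I',J,\ell-1)$ succeeds, keep its blocks and delete $I'$ from $I$.
   - Otherwise, if $\mathrm{Split}(I,J',\ell-1)$ succeeds, keep its blocks and delete $J'$ from $J$.
   - Otherwise, fail.
3. Return the blocks kept.

**Conquer: One polynomial per block.** On a flat block, the row and column constants become diagonal scalings of $A$, and the polynomial method handles the remainder. Exact blocks are evaluated directly, and their cost is charged to the exceptions.

# Appendix

**Roadmap.** Appendix A collects standard tools. Appendix B finds one large rectangle, and Appendix C builds the support basis. Appendix D computes attention. Appendix E proves the lower bounds.

## A Preliminaries

Appendices A.1 and A.2 normalize the keys. Appendix A.3 describes the effect of random cuts.

### A.1 Background: General Position

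Keys are in *general position* if every $r$ of the vectors $y_j$ are linearly independent. We use the perturbation of [EC95].

**Fact A.1.** *In the standard regime, for $w\le n$, the keys can be moved into general position so that every score changes by at most $1/(2w)$ and bit lengths remain $\mathrm{polylog}\,n$.*

*Proof.* Add $\sigma(j,j^2,\dots,j^d)$ to $k_j$. The determinant of any $r$ of the vectors $y_j$ is a polynomial in $\sigma$. It is nonzero, because its leading coefficient is a Vandermonde determinant up to sign. Its coefficients are multiples of $2^{-bd}$ of magnitude at most $r!(2^b+n^d)^d$. By Cauchy's root bound, its nonzero roots have magnitude at least $2^{-\mathrm{polylog}\,n}$. So a sufficiently small power of two $\sigma=2^{-\mathrm{polylog}\,n}$ meets all the requirements. ∎

We also use throughout that $\binom{d+g}{g}=n^{o(1)}$ when $d=O(\log n)$ and $g=o(\log n)$.

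### A.2 Background: Radial Isotropic Position

The next lemma is an approximate form of Forster's theorem [For02]. See [DTK23] for stronger algorithms and [HKLM20] for its use to produce margins.

**Lemma A.2.** *Let $Z$ be a set of at least $r$ keys in general position. There is an invertible $G$ such that the vectors $v_j=Gy_j/|Gy_j|$ satisfy*
$$\operatorname{avg}_{j\in Z}\langle u,v_j\rangle^2\ge\frac1{4r}\qquad\text{for every unit vector }u.$$
*For rational keys, a rational $G$ can be found in polynomial time.*

*Proof.* Let $\Psi(G)=\operatorname{avg}_j\ln|Gy_j|^2-\frac2r\ln|\det G|$. Averaging Hadamard's inequality over all $r$-subsets gives
$$\Psi(G)\ge\tfrac2r\min\ln|\det(y_{j_1},\dots,y_{j_r})|.$$

Start from the identity. While the conclusion fails, round an approximate bottom eigenvector of $\operatorname{avg}_jv_jv_j^\top$ to a vector $a$ with $O(\log r)$-bit entries and $\operatorname{avg}_j\langle a,v_j\rangle^2\le|a|^2/(3r)$. Replace $G$ by $(\mathrm{Id}+aa^\top/|a|^2)G$.

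The first term of $\Psi$ grows by $\operatorname{avg}_j\ln(1+3\langle a,v_j\rangle^2/|a|^2)\le1/r$, and $\det G$ doubles. Hence $\Psi$ drops by at least $1/(3r)$. The process therefore stops. For rational keys it takes polynomially many steps, and each step adds $O(\log r)$ bits to the entries of $G$. ∎

### A.3 Background: Hyperplane Cuts

Given unit vectors $(v_j)_{j\in Z}$, an *$s$-fold cut* draws independent standard Gaussian vectors $\xi_1,\dots,\xi_s$ and keeps
$$Z'=\{j\in Z:\langle\xi_l,v_j\rangle\ge0\text{ for all }l\}.$$
Let $h(z)=\frac12+\frac1\pi\arcsin z$. The following is the averaging argument of [Lov16, Rot14].

**Lemma A.3.** *Let $u$ be a unit vector, $h_j=h(\langle u,v_j\rangle)$, and $\rho=\operatorname{avg}_Zh_j^s>0$. Suppose that $f_j\ge0$, $\alpha>0$, and $\operatorname{avg}_Zh_j^sf_j\le\alpha\rho$. Then, with probability at least $2^{-s}\rho/4$,*
$$|Z'|\ge\rho|Z|/4\qquad\text{and}\qquad\operatorname{avg}_{Z'}f_j\le2\alpha .$$

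*Proof.* Condition on the event that $\langle\xi_l,u\rangle\ge0$ for all $l$, which has probability $2^{-s}$. Key $j$ is then kept with probability $h_j^s$. The variable
$$\chi=\frac1{|Z|}\sum_{j\in Z'}\Big(1-\frac{f_j}{2\alpha}\Big)$$
is at most $1$ and has conditional mean at least $\rho/2$. So $\chi\ge\rho/4$ with conditional probability at least $\rho/4$. This inequality implies both conclusions. ∎

## B Large Rectangles via Query-Oblivious Sweeps

Appendices B.1 and B.2 give the two sweeps, and Appendix B.3 combines them. Appendix B.4 adds exceptions and bounds the running time.

For a positive definite $H\in\mathbb R^{r\times r}$, define an ellipsoid and its *width* for a query $q$ by
$$\mathcal E(H)=\{y:y^\top H^{-1}y\le1\},\qquad\Gamma_q(H)=\min_{c\in\mathbb R}\sqrt{(q,-c)^\top H(q,-c)} .$$
By Cauchy–Schwarz,
$$y_j\in\mathcal E(H)\text{ for all }j\in J\quad\Longrightarrow\quad\|q\|_J\le2\Gamma_q(H).\tag{1}$$

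In Appendices B.1–B.3, the dimension is arbitrary, $\Lambda>0$, and $Y$ is a set of real keys in general position. We fix a query $q$ whose scores $x_j=\langle q,k_j\rangle$, $j\in Y$, are $(w,\Lambda)$-clustered. We take its windows to be disjoint and number them from left to right. If $q=0$, we use the single window $[0,\Lambda]$.

The procedures use $w$ and $\Lambda$, but not $q$. They abort if the current set has fewer than $r$ keys. The size bounds below show that this does not happen on the successful runs that we count.

### B.1 Sweeping Through the Windows

Let $s_1=O(\sqrt r\log r)$ be the least integer with $(1+\frac1{5\sqrt r})^{s_1}\ge1024r^2$.

**First sweep.** Choose $l\in\{0,\dots,w-1\}$ uniformly and set $Z=Y$. Repeat the following $l$ times: apply Lemma A.2 to $Z$, and replace $Z$ by its $s_1$-fold cut.

Then apply Lemma A.2 once more to obtain $G$. Let $R$ be the $\lceil|Z|/(32r)\rceil$-th smallest of the norms $|Gy_j|$, $j\in Z$. Return $H=R^2G^{-1}G^{-\top}$.

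**Lemma B.1.** *Suppose $|Y|\ge r2^{ws_1}$. With probability at least $4^{-ws_1}/w$, the ellipsoid $\mathcal E(H)$ contains at least $2^{-ws_1}|Y|/(32r)$ keys and $\Gamma_q(H)\le\sqrt{8r}\,\Lambda$.*

*Proof.* Imagine performing all the cuts and choosing $l$ afterwards. Call the state after $l$ cuts *good* if $|Z|\ge2^{-ls_1}|Y|$ and at most a $1/(16r)$ fraction of $Z$ has its score in the first $l$ windows. The initial state is good.

Consider a good state. Let $\theta$ be the right endpoint of window $l+1$, and set
$$a=G^{-\top}(q,-\theta)\ne0,\qquad u=\frac a{|a|},\qquad z_j=\langle u,v_j\rangle=\frac{x_j-\theta}{|a|\,|Gy_j|}.$$
We have $z_j^2\le1$ and $\operatorname{avg}z_j^2\ge1/(4r)$. Hence at least a $1/(8r)$ fraction of $Z$ has $|z_j|\ge(8r)^{-1/2}$. After discarding the first $l$ windows, one of the following two cases holds.

**Case 1: at least $|Z|/(32r)$ of these keys lie in window $l+1$.** They satisfy $|x_j-\theta|\le\Lambda$, and so $|Gy_j|\le\sqrt{8r}\Lambda/|a|$. Therefore
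$$\Gamma_q(H)\le R|a|\le\sqrt{8r}\,\Lambda .$$
By the choice of $R$, the ellipsoid contains at least $|Z|/(32r)$ keys. Stopping at this state gives the conclusion.

**Case 2: at least $|Z|/(32r)$ of these keys lie in later windows.** They satisfy $z_j\ge(8r)^{-1/2}$, and so $h_j\ge\frac12(1+\frac1{5\sqrt r})$. It follows that
$$\rho=\operatorname{avg}h_j^{s_1}\ge32r\cdot2^{-s_1}.$$
Let $f_j$ be the indicator of $x_j\le\theta$. Since $h_j\le\frac12$ whenever $f_j=1$,
$$\operatorname{avg}h_j^{s_1}f_j\le2^{-s_1}\le\rho/(32r).$$
By Lemma A.3, the next state is good with probability at least $4^{-s_1}$.

Case 2 is impossible at the last window. So, with probability at least $4^{-ws_1}$, the run reaches a good state in Case 1 after at most $w-1$ cuts. The random $l$ selects this state with probability $1/w$. ∎

### B.2 Sweeping the Median

Suppose that all keys of $Z\subseteq Y$ lie in $\mathcal E(H)$, and that we know a bound $\Gamma\ge\Gamma_q(H)$ with $\Gamma>0$. Set
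$$\Delta=\lceil32\pi\sqrt r\rceil,\qquad W=\lceil w+8\sqrt r\Lambda/\Gamma\rceil,\qquad s_2=2W\Delta=O(w\sqrt r+r\Lambda/\Gamma).$$

**Second sweep.** Write $H=G^{-1}G^{-\top}$ and form the unit vectors
$$v_j=\Big(\tfrac12Gy_j,\ \sqrt{1-\tfrac14|Gy_j|^2},\ 0\Big).$$
Choose $s\in[s_2]$ uniformly, and let $Z'$ be the $s$-fold cut of $Z$. Return $H'=2r\operatorname{avg}_{Z'}y_jy_j^\top$.

**Lemma B.2.** *Suppose $|Z|\ge4r3^{s_2}$. With probability at least $6^{-s_2}/(4s_2)$, the ellipsoid $\mathcal E(H')$ contains at least $3^{-s_2}|Z|/8$ keys of $Z$ and $\Gamma_q(H')\le\Gamma/2$.*

*Proof.* Choose $c$ so that $a=G^{-\top}(q,-c)$ has $|a|\le\Gamma$, and let $u=(a/\Gamma,\,0,\,\sqrt{1-|a|^2/\Gamma^2})$. Then
$$\langle u,v_j\rangle=\frac{x_j-c}{2\Gamma}\in\Big[-\frac12,\frac12\Big],$$
so $h_j\ge1/3$. Put $\lambda=\Gamma/(8\sqrt r)$. Since $(\ln h)'\ge1/\pi$,
$$(h_j/h_{j'})^\Delta\ge e^{2(x_j-x_{j'})/\lambda}\qquad\text{whenever }x_j\ge x_{j'}.\tag{2}$$

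**Step 1: the median stalls.** Let $\nu_s$ be the probability distribution on $Z$ proportional to $h_j^s$. Let $\mu_s$ be the least score $x$ with $\nu_s(x_j\le x)\ge\frac12$. Because $h_j$ increases with $x_j$, the median $\mu_s$ is nondecreasing in $s$.

The windows can be covered by $W$ closed intervals of length at most $\lambda$. Two of the $W+1$ medians $\mu_0,\mu_{2\Delta},\dots,\mu_{2W\Delta}$ lie in the same interval $[c_0,c_1]$. By monotonicity, there is an $s\in[s_2]$ with $\mu_{s-\Delta},\mu_{s+\Delta}\in[c_0,c_1]$.

**Step 2: a stalled median forces concentration.** For $t>0$,
$$\nu_s(x_j\ge c_1+t)\le\frac{\nu_s(x_j\ge c_1+t)}{\nu_s(x_j\le c_1)}\le e^{-2t/\lambda}\,\frac{\nu_{s+\Delta}(x_j\ge c_1+t)}{\nu_{s+\Delta}(x_j\le c_1)}\le e^{-2t/\lambda}.$$
Here the second step uses (2), and the third uses $\mu_{s+\Delta}\le c_1$. Comparing with $\nu_{s-\Delta}$ in the same way gives $\nu_s(x_j\le c_0-t)\le e^{-2t/\lambda}$.

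Under $\nu_s$, the mean squared distance from $x_j$ to $[c_0,c_1]$ is therefore at most $2\int_0^\infty2te^{-2t/\lambda}\,dt=\lambda^2$. Hence $f_j=(x_j-c_0)^2$ has mean at most $4\lambda^2$.

**Step 3: the new ellipsoid.** The procedure picks this $s$ with probability $1/s_2$. Apply Lemma A.3 with $\alpha=4\lambda^2$ and $\rho\ge3^{-s}$. With probability at least $6^{-s}/4$, we get $|Z'|\ge3^{-s}|Z|/4\ge r$ and $\operatorname{avg}_{Z'}f_j\le8\lambda^2$.

Then $H'$ is positive definite by general position, and
$$\Gamma_q(H')^2\le2r\operatorname{avg}_{Z'}(x_j-c_0)^2\le16r\lambda^2=\Gamma^2/4 .$$
Finally, $\operatorname{avg}_{Z'}y_j^\top H'^{-1}y_j=\frac12$. By Markov's inequality, at least half of $Z'$ lies in $\mathcal E(H')$. ∎

### B.3 A Large and Narrow Ellipsoid

**Lemma B.3.** *For every $\tau\ge\Lambda$ there is a number*
$$F=\exp\big(O(w\sqrt r\log r+r\Lambda/\tau)\big),\qquad F\ge r,$$
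*with the following property. Given $Y$ with $|Y|\ge rF$, a randomized procedure that does not use $q$ returns $H$ such that, with probability at least $1/F$, the ellipsoid $\mathcal E(H)$ contains at least $|Y|/F$ keys and $\Gamma_q(H)\le\tau/2$.*

*Proof.* Run the first sweep and set $\Gamma=\sqrt{8r}\Lambda$. While $\Gamma>\tau/2$, run the second sweep on the keys in the current ellipsoid and halve $\Gamma$.

There are $O(\log r)$ such rounds. The terms $r\Lambda/\Gamma$ form a geometric series, so the values of $s_2$ sum to $O(w\sqrt r\log r+r\Lambda/\tau)$. Multiply the probability bounds, and the size bounds, of Lemmas B.1 and B.2. For a large enough implied constant in $F$, the assumption $|Y|\ge rF$ supplies their size hypotheses. ∎

**Corollary B.4.** *A real matrix of rank $d\ge2$ with at most $w$ distinct entries in each row has a submatrix with constant rows that contains a $2^{-O(w\sqrt d\log d)}$ fraction of the rows and of the columns.*

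*Proof.* Write the entries as $\langle q_i,k_j\rangle$ with vectors in $\mathbb R^d$. Let $\delta>0$ be the least gap between distinct entries of a row. Move the keys into general position, changing each entry by at most $\delta/(8w)$. Every row is now $(w,\delta/4)$-clustered.

Take $F$ from Lemma B.3 with $\tau=\Lambda=\delta/4$. If there are fewer than $rF$ columns, a single column suffices. Otherwise, by averaging over the rows, some $H$ contains a $1/F$ fraction of the keys and has width at most $\tau/2$ for a $1/F$ fraction of the rows. By (1), each original row varies by at most $\delta/2$ on this submatrix, so it is constant there. ∎

### B.4 Exceptions and Running Time

We return to the standard regime, with keys in general position. Fix a set of exceptional entries outside which every row is $(w,\Lambda)$-clustered.

**Lemma B.5.** *Let $\tau\ge\Lambda$, and suppose that the number $F$ of Lemma B.3 is $n^{o(1)}$. There are $\widehat F=F^{O(1)}$ and a randomized algorithm, running in time $n^{1+o(1)}$, with the following behavior on nonempty $I,J\subseteq[n]$.*

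1. *It returns either nothing, or sets $I'\subseteq I$ and $J'\subseteq J$ with $|I'|\ge|I|/\widehat F$, $|J'|\ge|J|/\widehat F$, and $\|q_i\|_{J'}\le\tau$ for all $i\in I'$.*
2. *If $I\times J$ has at most $|I||J|/\widehat F$ exceptional entries, it returns nothing with probability at most $n^{-3}$.*

*Proof.* Let $N=\lceil Cr^2F^3\rceil$ for a large constant $C$, and let $\widehat F=8N^2$. If $|J|<\widehat F$, return $I$ and a single key.

Otherwise, perform $\lceil27F\ln n\rceil$ independent trials. A trial samples $N$ keys from $J$ with replacement. If they are distinct, it applies Lemma B.3 to the sample and sets
$$I'=\{i\in I:\Gamma_{q_i}(H)\le\tau/2\},\qquad J'=\{j\in J:y_j\in\mathcal E(H)\}.$$
After a repeated key or an abort, both sets are empty. Return the first pair with $|I'|\ge|I|/(8F)$ and $|J'|\ge|J|/(2F)$.

**Proof of Part 1.** This follows from (1).

**Proof of Part 2.** Choose $i\in I$ uniformly. The sample contains a repeated key with probability at most $1/16$. It contains an exceptional entry of row $i$ with probability at most $N/\widehat F\le1/8$. So, with probability at least $1/(2F)$, we have $i\in I'$ and the ellipsoid contains a $1/F$ fraction of the sample.

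Centered ellipsoids are halfspaces in the entries of $yy^\top$, so their VC dimension is at most $r^2$. The uniform convergence theorem [VC71] says that, for a class of VC dimension $v$, a sample of size $O(\eta^{-2}(v\log(1/\eta)+\log(1/\delta)))$ estimates all frequencies within $\eta$, except with probability $\delta$. Taking $\eta=1/(2F)$ and $\delta=1/(4F)$ gives
$$\mathbb E\Big[\frac{|I'|}{|I|}\cdot\mathbf 1\{|J'|\ge|J|/(2F)\}\Big]\ge\frac1{4F}.$$
Hence a trial succeeds with probability at least $1/(8F)$.

The cuts use only the signs of $n^{o(1)}$ standard Gaussian variables. With $\mathrm{polylog}\,n$ bits of precision, all these signs are correct except with probability $n^{-10}$. The success probability of a trial thus remains at least $1/(9F)$, which proves Part 2.

**Proof of running time.** The sweeps run on $N$ keys and take time $\mathrm{poly}(N,\log n)$. The matrix $H$ is rational, so each membership test for $I'$ or $J'$ is exact and takes time $\mathrm{poly}(N,\log n)=n^{o(1)}$. ∎

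## C Support Basis Decomposition via Packing Entropy

Appendix C.1 gives the substitute for rank. Appendix C.2 analyzes Algorithm 1.

### C.1 Packing Entropy and Its Properties

For nonempty $I,J$ and $t>0$, let $\Phi_t(I,J)$ be the logarithm of the largest number of points in $\mathrm{conv}\{q_i:i\in I\}$ whose pairwise $\|\cdot\|_J$-distances exceed $t$. This quantity does not increase when $I$ or $J$ shrinks, or when $t$ grows.

**Lemma C.1.**

1. *For $t,t'>0$, we have $\Phi_t(I,J)\le\Phi_{t'}(I,J)+d\log(1+2t'/t)$.*
2. *Let $I'\subseteq I$ and $J'\subseteq J$ be nonempty, with $\|q_i\|_{J'}\le t$ for all $i\in I'$. Then*
$$\Phi_{4t}(I',J)+\Phi_{4t}(I,J')\le\Phi_t(I,J).$$

*Proof.* **Proof of Part 1.** The balls of radius $t'$ around a maximum $t'$-separated set cover the convex hull. Each ball contains at most $(1+2t'/t)^d$ points that are $t$-separated. This is the usual volume comparison, carried out modulo the kernel of the seminorm.

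**Proof of Part 2.** Let $\mathcal A$ and $\mathcal X$ be sets attaining $\Phi_{4t}(I',J)$ and $\Phi_{4t}(I,J')$. The midpoints $(a+x)/2$, for $a\in\mathcal A$ and $x\in\mathcal X$, lie in the convex hull of the queries in $I$. Take two distinct pairs $(a,x)$ and $(a',x')$.

If $x=x'$, the two midpoints are more than $2t$ apart in $\|\cdot\|_J$. If $x\ne x'$, then
$$\Big\|\frac{a+x}2-\frac{a'+x'}2\Big\|_J\ge\frac{\|x-x'\|_{J'}-\|a-a'\|_{J'}}2>\frac{4t-2t}2=t.$$
The first step uses $J'\subseteq J$. The second uses $\|a\|_{J'},\|a'\|_{J'}\le t$, which holds by convexity. So there are $|\mathcal A||\mathcal X|$ midpoints, and they are $t$-separated. ∎

### C.2 Main Result

**Definition C.2 (Flat block).** A block $I\times J$ is *$T$-flat with pivot $(i_0,j_0)\in I\times J$* if
$$|S_{ij}-S_{i_0j}-S_{ij_0}+S_{i_0j_0}|=|\langle q_i-q_{i_0},k_j-k_{j_0}\rangle|\le T\qquad\text{for all }(i,j)\in I\times J .$$

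**Theorem C.3.** *In the standard regime, let $w=o(\sqrt{\log n}/(\log\log n)^2)$ and $\Lambda=o(\log n)$. There are $T=o(\log n)$ and a randomized algorithm that, given $Q,K,w,\Lambda$, partitions $[n]^2$ into $n^{o(1)}$ blocks in time $n^{1+o(1)}$. Each block is either $T$-flat with a given pivot, or is marked exact.*

*If $S$ is $(w,\Lambda,m)$-clustered, then with probability at least $1-1/n$ the exact blocks have total area at most $mn^{o(1)}$.*

The restrictions of $S$ to these blocks form a support basis.

*Proof.* Apply Fact A.1 and replace $\Lambda$ by $\Lambda+1$. This preserves the hypothesis. A block that is $T$-flat after the perturbation was $(T+2)$-flat before it. We may therefore assume general position and $\Lambda\ge1$.

**Parameters.** Choose a power of two $\kappa\to\infty$ with $\kappa^4\Lambda=o(\log n)$. Let $\ell_0=\log(32\kappa)$, and define scales and budgets by
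$$(t_\ell,\phi_\ell)=\begin{cases}\big(4^{\ell_0-\ell}\kappa\Lambda,\ \ 2^{\ell-\ell_0}\cdot32d\big),&0\le\ell\le\ell_0,\\[2pt]\big(2^{\ell-\ell_0}\kappa\Lambda,\ \ (3/2)^{\ell-\ell_0}\cdot32d\big),&\ell>\ell_0 .\end{cases}$$
Thus $t_0=1024\kappa^3\Lambda$, $\phi_0=d/\kappa$, and $\sum_\ell\Lambda/t_\ell\le3/\kappa$.

All scores have magnitude $2^{O(b)}$, so Lemma C.1(1) gives $\Phi_1([n],[n])=O(db)$. Hence some $L=O(\log\log n)$ satisfies $\Phi_{t_L}([n],[n])\le\phi_L$. We run $\mathrm{Split}([n],[n],L)$. At level $\ell\ge1$, the search is Lemma B.5 with $\tau=t_\ell$, and we write $\widehat F_\ell$ for its parameter.

**The base case.** We approximate a maximum by a power sum, as in [Bar03, Che18]. Let $p$ be the least even integer with $p\ge\log n/\log\kappa$. Fix $j_0\in J$ and set
$$N_J(q)=\Big(\sum_{j\in J}\langle q,k_j-k_{j_0}\rangle^p\Big)^{1/p}.$$
Since $n^{1/p}\le\kappa$,
$$\max_{j\in J}|\langle q,k_j-k_{j_0}\rangle|\le N_J(q)\le\kappa\|q\|_J.\tag{3}$$

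Scan the rows $i\in I$. Assign $i$ to an existing center $i_0$ with $N_J(q_i-q_{i_0})\le\kappa t_0$. If there is no such center, make $i$ a center. Fail as soon as there are more than $2^{\phi_0}$ centers.

By (3), each group together with $J$ is a $T$-flat block, where $T=\kappa t_0=o(\log n)$. Also by (3), distinct centers are more than $t_0$ apart in $\|\cdot\|_J$.

**Proof of correctness.** Every successful call returns a partition of its input block. We show by induction on $\ell$ that $\mathrm{Split}(I,J,\ell)$ cannot fail when $\Phi_{t_\ell}(I,J)\le\phi_\ell$. For $\ell=0$, this follows from the separation of the centers.

Let $\ell\ge1$. The hypothesis persists as $I$ and $J$ shrink. Whenever the search returns $(I',J')$, Lemma C.1(2) shows that one of the strips $I'\times J$ and $I\times J'$ has $\Phi_{4t_\ell}\le\phi_\ell/2$.

If $\ell\le\ell_0$, this is exactly the hypothesis at level $\ell-1$. If $\ell>\ell_0$, then $4t_\ell=8t_{\ell-1}$, and Lemma C.1(1) gives for that strip
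$$\Phi_{t_{\ell-1}}\le\phi_\ell/2+d\log17\le\tfrac34\phi_{\ell-1}+5d\le\phi_{\ell-1},$$
because $\phi_{\ell-1}\ge32d$. So one of the two recursive calls succeeds. In particular, the top-level call never fails.

**Proof of running time.** Each completed iteration at level $\ell$ deletes at least a $1/\widehat F_\ell$ fraction of $I$ or of $J$. So every call, successful or not, makes $O(\widehat F_\ell\log n)$ searches and recursive calls. The logarithm of the total number of searches and calls is at most
$$\sum_{\ell=1}^LO\big(w\sqrt r\log r+r\Lambda/t_\ell+\log\log n\big)=O\Big(w\sqrt{\log n}\,(\log\log n)^2+\frac{\log n}\kappa\Big)=o(\log n).$$

Each search takes time $n^{1+o(1)}$. In a base case, $N_J^p$ is a polynomial with at most $\binom{d+p}p=n^{o(1)}$ coefficients. We compute them once and then evaluate the polynomial at most $n2^{\phi_0}=n^{1+o(1)}$ times. This proves the time bound. It also shows that there are $n^{o(1)}$ blocks.

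**Area of the exact blocks.** Apply Lemma B.5(2) and a union bound over all searches. With probability at least $1-1/n$, every exact block has area at most $\max_\ell\widehat F_\ell=n^{o(1)}$ times its number of exceptional entries. The blocks are disjoint, so their total area is at most $mn^{o(1)}$. ∎

## D Attention Optimization via the Support Basis

We now apply the polynomial method of [AS23] to each flat block.

**Theorem D.1.** *In the standard regime, let $w=o(\sqrt{\log n}/(\log\log n)^2)$ and $\Lambda=o(\log n)$. There is a randomized algorithm that, given $Q,K,V,w,\Lambda$ and $\epsilon\le1$, always outputs $P$ with*
$$\|P-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty .$$
*If $S$ is $(w,\Lambda,m)$-clustered, it runs in time $(n+m)n^{o(1)}$ with probability at least $1-1/n$.*

*Proof.* Compute the partition of Theorem C.3, and regard each entry of an exact block as a $1\times1$ flat block. On a block $I\times J$ with pivot $(i_0,j_0)$, write $S_{ij}=\alpha_i+\beta_j+z_{ij}$, where
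$$z_{ij}=\langle q_i-q_{i_0},k_j-k_{j_0}\rangle,\qquad\beta_j=S_{i_0j}-\max_{j'\in J}S_{i_0j'},\qquad\alpha_i=S_{ij_0}-\beta_{j_0}.$$
Then $|z_{ij}|\le T$ and $\max_j\beta_j=0$. Let $M_i$ be the largest value of $\alpha_i$ over the blocks that meet row $i$.

Set $\delta=\epsilon n^{-3}$, and let $P_g$ be the Taylor polynomial of $e^z$ of degree $g$. Its error on $[-T,T]$ is at most $e^T(eT/(g+1))^{g+1}$. We may assume $T\ge1$. Since $\log n/T\to\infty$, the choice
$$g=\Big\lceil\log n\big/\sqrt{\log(\log n/T)}\Big\rceil=o(\log n)$$
makes this error $n^{-\omega(1)}\le\delta$.

On each block, round $e^{\alpha_i-M_i}$ and $e^{\beta_j}$ to dyadic numbers $\hat a_i,\hat b_j\in[0,1]$, with error at most $\delta$. Define
$$\widetilde A_{ij}=\hat a_i\,\hat b_j\,P_g(z_{ij}),\qquad P=\mathrm{diag}(\widetilde A\mathbf 1_n)^{-1}\widetilde AV .$$

**Proof of correctness.** We have $|\widetilde A_{ij}-e^{S_{ij}-M_i}|=O(\delta e^T)$. The block that attains $M_i$ has a column with $\beta_j=0$, so $\sum_je^{S_{ij}-M_i}\ge e^{-T}$.

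The total error in row $i$, relative to the row sum, is therefore $O(n\delta e^{2T})\le\epsilon/3$ for large $n$. After normalization, the $\ell_1$ error of the row is at most $\frac{2\epsilon/3}{1-\epsilon/3}\le\epsilon$. Multiplying by $V$ gives the claim.

**Proof of running time.** Expanding $P_g(z_{ij})$ in monomials factors each block of $\widetilde A$ through dimension $\binom{d+g}g=n^{o(1)}$. The block can thus be applied to $V$ and to $\mathbf 1_n$ in time $(|I|+|J|)n^{o(1)}$. We use exact arithmetic over a common denominator of $\mathrm{polylog}\,n$ bits.

There are $n^{o(1)}$ original flat blocks. With probability at least $1-1/n$, there are at most $mn^{o(1)}$ single entries. ∎

## E Lower Bounds

Appendix E.1 treats the three parameters of Definition 1.2. Appendix E.2 shows that a single polynomial cannot replace the decomposition.

### E.1 Conditional Optimality

The *Orthogonal Vectors Hypothesis* (OVH) states the following. For every $\eta>0$ there is a $c$ such that no randomized algorithm decides in time $O(N^{2-\eta})$ whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair.

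**Proposition E.1.** *Assume OVH. For every $\eta>0$ and $1<\gamma\le2$ there is a $C$ such that, with $d\le C\log n$ and $\epsilon=n^{-C}$, no randomized algorithm approximates attention*

1. *on all $(1,C\log n,0)$-clustered inputs in time $O(n^{2-\eta})$;*
2. *on all $(C\log n,0,0)$-clustered inputs in time $O(n^{2-\eta})$;*
3. *on all $(1,0,n^\gamma)$-clustered inputs in time $O(n^{\gamma-\eta})$.*

*Proof.* **Proof of Part 1.** This is the lower bound of [AS23, Theorem 4.6]. Its instances have $d=O(\log n)$, inverse-polynomial error, and entries of size $O(\sqrt{\log n})$, so their scores have size $O(\log n)$. It is stated under SETH, but the reduction passes through Orthogonal Vectors, as noted in [HC26].

**Proof of Parts 2 and 3.** We pad the standard reduction. Given vectors $a_i,b_j\in\{0,1\}^d$ for $i,j\in[N]$, let $n=\lceil2N^{2/\gamma}\rceil$ and $\beta=\lceil\ln4n\rceil$. Use the queries $-\beta d\,a_i$ and the keys $b_j$, with value $1$. Fill the remaining rows of $Q,K,V$ with zeros.

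The output in row $i\le N$ is
$$\frac{\Sigma_i}{\Sigma_i+n-N},\qquad\text{where }\Sigma_i=\sum_{j\le N}e^{-\beta\langle a_i,b_j\rangle}.$$
If $a_i$ has an orthogonal partner, then $\Sigma_i\ge1$. Otherwise $\Sigma_i\le1/4$. The outputs in these two cases differ by at least $0.3/n$, so error $1/(10n)$ distinguishes them.

At most $N^2\le n^\gamma$ scores are nonzero, and the reduction takes time $N^{2/\gamma+o(1)}$. This proves Part 3. The scores take at most $d+1$ values, so the case $\gamma=2$ proves Part 2. ∎

### E.2 The Degree of a Single Polynomial

**Proposition E.2.** *Let $L=\lceil\log n\rceil$, $w=\lceil\log L\rceil$, and $E=\bigcup_{a=0}^{w-1}[-aL-1,-aL]$. Every polynomial within $1/n$ of $e^x$ on $E$ has degree $\Omega(\log n)$.*

*Proof.* We may assume that the degree $g$ is at most $L$. Let $u=\lceil(g+2)/w\rceil$ and $N=uw\le wL$. Take the $N$ nodes $-aL-c/u$, for $0\le a<w$ and $0\le c<u$. Let $\mathcal D$ be the divided difference of $e^x$ at these nodes.

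Nodes in different windows $a,a'$ are at least $|a-a'|L/2$ apart. Apply the inequality $c!\,(u-1-c)!\ge6^{-u}u^{u-1}$ within a window, and its analogue with $w$ across windows. The product of the distances from any node to all the others is then at least
$$6^{-u}\big(6^{-w}(wL/2)^{w-1}\big)^u\ge72^{-N}(wL)^{N-u}.$$
The divided difference of the polynomial vanishes, because $N\ge g+2$. Hence
$$\mathcal D\le\frac Nn\,72^N(wL)^{u-N}.$$

One node is $0$; call the others $z_1,\dots,z_{N-1}$. By the Hermite–Genocchi formula, $\mathcal D$ is the integral of $e^{\sum s_lz_l}$ over the simplex $\{s_l\ge0,\ \sum s_l\le1\}$. This simplex contains the cube $[0,1/(wL)]^{N-1}$, and $|z_l|\le wL$. So $\mathcal D\ge(ewL)^{-N}$.

The two bounds give $n\le N(72e)^N(wL)^u$. Since $\log(wL)=O(w)$, the right side is $2^{O(N)}$. Therefore $g\ge N-w-2=\Omega(\log n)$. ∎

## References

- [AA22] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
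- [ABYZ25] M. Aliakbarpour, V. Braverman, J. Yin, and H. Zhang. Support basis: Fast attention beyond bounded entries. arXiv:2510.01643.
- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [Bar03] A. Barvinok. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.
- [CDW+21] B. Chen et al. Scatterbrain: Unifying sparse and low-rank attention approximation. arXiv:2110.15343.
- [Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018.
- [DTK23] I. Diakonikolas, C. Tzamos, and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC 2023.
- [EC95] I. Emiris and J. Canny. A general approach to removing degeneracies. *SIAM J. Comput.*, 1995.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
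- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HC26] Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.
- [HJK+24] I. Han et al. HyperAttention: Long-context attention in near-linear time. arXiv:2310.05869.
- [HKLM20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. FOCS 2020.
- [HMST24] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.
- [KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham, and D. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462.
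- [Lov16] S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.
- [NW95] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 1995.
- [Rot14] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.
- [SM26] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.
- [SS22] N. Singer and M. Sudan. Point-hyperplane incidence geometry and the log-rank conjecture. arXiv:2101.09592.
- [ST24] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. *Math. Program.*, 2024.
- [VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- [ZHDK23] A. Zandieh, I. Han, M. Daliri, and A. Karbasi. KDEformer: Accelerating transformers via kernel density estimation. arXiv:2302.02451.
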